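# The Worst-Case Loss of Random Binning for Multiple Access Channels with Cooperative Encoders and a Common State

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The two-user discrete memoryless Multiple Access Channel (MAC) whose state is known non-causally to both encoders is studied, with a common message (MACCM) and with conferencing encoders (MACCE). The superposition and binning regions of Khosravi-Farsani and Marvasti are compared with capacity in terms of the sum of the private rates. Over finite-alphabet channels, the ratio is shown to be unbounded. For every $\epsilon>0$ there is a MACCM on which these regions give a sum rate of at most $\epsilon$, although each user can achieve rate $1/\epsilon$. The ratio remains unbounded when the regions are applied to blocks of any fixed number of channel uses. Over deterministic channels, the worst-case ratio is shown to be exactly two, for every fixed block size. Both worst-case ratios also hold for the MACCE, for any fixed conferencing capacities.**

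## I. INTRODUCTION

The transmitters of a Multiple Access Channel (MAC) can cooperate when they share information. Slepian and Wolf [1] determined the capacity region of the MAC with a common message (MACCM). Willems [2] did the same for the MAC with conferencing encoders (MACCE), in which the encoders communicate over links of finite capacity before transmitting. Superposition coding is optimal in both problems.

For a single user with non-causal Channel State Information (CSI), Gel'fand and Pinsker [3] showed that random binning is optimal. Khosravi-Farsani and Marvasti [4] combined the two techniques and obtained achievable regions for the MACCM and the MACCE in which both encoders know the same state. They showed that these regions give the capacity of the Gaussian channels with additive interference; the Gaussian MACCE had been solved in [5]. For discrete channels, [4] gives no converse.

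Binning is known to be suboptimal when the encoders observe *different* states. Philosof and Zamir [6] showed that linear codes improve on the binning region of [7], and this was extended in [8], [9]. For a common state known *causally*, Lapidoth and Steinberg [10] improved on Shannon strategies by describing past states to the receiver; see also [11]. These results do not settle the non-causal problem with a common state. There, neither encoder has private state information, and the cloud center in [4] can already carry a description of the state. We know of no earlier proof that the non-causal regions of [4] fail to be tight.

In this paper, we determine how far these regions can be from the sum capacity. We first construct channels on which each user sends $k$ bits without error in two channel uses, while the MACCM region of [4] gives a sum rate of at most $3\log k+18$. Two-letter extensions have been used to disprove the optimality of other inner bounds [12], [13]. Here the loss is by an unbounded factor, and for each fixed $\ell$ we obtain the same conclusion for the $\ell$-letter extension. We then prove that on deterministic channels the regions always give at least half of the sum capacity, and that one half cannot be improved. The channels are obtained by the probabilistic method, and their alphabets grow with $k$.

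The constructions borrow additive secret sharing, the random construction of list-recoverable codes [14], and two-source extractors [15]. A channel whose input selects the relevant part of the state appears in [16]. In the upper bounds we reveal unusually likely coordinates, an idea used in communication complexity [17] and cryptography [18].

Section II gives the models and the regions under study. Section III-A treats the MACCM and Section III-B the MACCE. Section IV concludes the paper.

## II. CHANNEL MODELS AND DEFINITIONS

All alphabets are finite, logarithms are to base 2, and $[n]:=\{1,\dots,n\}$. For a vector $x$ and an index set $\mathcal L$, we write $x_{\mathcal L}$ for the corresponding subvector, and $x_{-i}$ for $x$ without its $i$-th coordinate.

*Definition:* A two-user MAC with CSI consists of a memoryless transition law $\mathbb P(y|x_1,x_2,s)$ and an i.i.d. state sequence with law $P_S$. Both encoders know the whole state sequence in advance. The decoder observes only the outputs. The channel is *deterministic* if $Y=g(X_1,X_2,S)$ for some function $g$.

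*A) The two-user MACCM with CSI:* The messages $W_0,W_1,W_2$ have rates $R_0,R_1,R_2$. They are uniform, and independent of each other and of the state. Encoder $j$ maps $(W_0,W_j,S^n)$ to $X_j^n$. Achievability refers to vanishing average error probability. The sum capacity $C_\Sigma$ is the supremum of $R_1+R_2$ over achievable triples $(0,R_1,R_2)$.

*B) The two-user MACCE with CSI:* There are only private messages. The encoders first hold a conference that does not depend on the state. In it, encoder 1 sends at most $nC_{12}$ bits and encoder 2 at most $nC_{21}$ bits. Each encoder then forms its codeword from its message, the conference and $S^n$. The sum capacity is denoted by $C_\Sigma^{CE}$.

*C) The binning regions:* Fix $\ell\ge1$, and let $S,X_1,X_2,Y$ now denote blocks of $\ell$ symbols. Consider distributions of the form

$$P_S\,P_{U|S}\,P_{V_1|US}\,P_{V_2|US},\qquad X_j\text{ a function of }(V_j,U,S), \tag{1}$$

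with $Y$ produced by $\ell$ uses of the channel. Put $V:=(V_1,V_2)$ and

$$\begin{aligned}
J_1&:=I(V_1;Y|V_2,U)-I(V_1;S|V_2,U), & J&:=I(V;Y|U)-I(V;S|U),\\
J_2&:=I(V_2;Y|V_1,U)-I(V_2;S|V_1,U), & J_0&:=I(U,V;Y)-I(U,V;S).
\end{aligned}$$

The $\ell$-letter binning region of the MACCM is the union over (1) of the non-negative triples with

$$R_1\le \frac{J_1}{\ell},\quad R_2\le \frac{J_2}{\ell},\quad R_1+R_2\le \frac{J}{\ell},\quad R_0+R_1+R_2\le \frac{J_0}{\ell}. \tag{2}$$

For the MACCE, the constraints are

$$R_1\le \frac{J_1}{\ell}+C_{12},\quad R_2\le \frac{J_2}{\ell}+C_{21},\quad R_1+R_2\le \min\Big\{\frac{J}{\ell}+C_{12}+C_{21},\ \frac{J_0}{\ell}\Big\}. \tag{3}$$

For $\ell=1$, these are the regions in Part I of Theorems 1 and 3 of [4]. Let $B_\ell$ and $B_\ell^{CE}$ be the suprema of $R_1+R_2$ over (2) and (3). Product distributions show that $B_\ell\ge B_1$ and $B_\ell^{CE}\ge B_1^{CE}$.

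A distribution contributes to either region only if $J_0\ge0$. We call such a distribution *feasible*. It satisfies

$$I(U;S)\le I(U,V;Y). \tag{4}$$

Our channels use the following operation. On an alphabet with a fixed default symbol, $K_1\wedge K_2$ equals $K_1$ if $K_1=K_2$, and equals the default symbol otherwise.

## III. MAIN RESULTS

### *III-A) The two-user MACCM with CSI:*

We treat general channels first and deterministic channels afterwards.

***Theorem 1 (General MACCM):***

**I)** For all integers $\ell\ge1$ and $k\ge2$, there is a MAC with CSI on which both users can simultaneously send $k$ bits, without error, in $\ell+1$ channel uses, while

$$B_\ell\le(\ell+2)\log k+7\ell+11. \tag{5}$$

Hence, for each fixed $\ell$, no constant $c$ satisfies $C_\Sigma\le cB_\ell$ for all channels.

**II)** For every $\epsilon>0$, there is a MAC with CSI for which $B_1\le\epsilon$ and $(0,1/\epsilon,1/\epsilon)$ is achievable.

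***Remarks:***

1. The channel in Part I has to depend on $\ell$. For a fixed channel, taking $V_j=W_j$ in a good code shows that $B_\ell\to C_\Sigma$ as $\ell\to\infty$.

2. Codes that use the state only causally, such as those of [10], cannot give a ratio above two. Given such a code with $R_0=0$, take at time $t$ the variables $U=(W_2,S^{t-1},Y_{t+1}^n)$, $V_1=W_1$ and $V_2$ constant. They have the form (1) with $\ell=1$. By the Csiszár sum identity [19], the values of $J=J_1$ sum over $t$ to $I(W_1;Y^n|W_2)$, and those of $J_0$ sum to at least $I(W_1,W_2;Y^n)$. Adding a uniform time index to $U$ and using Fano's inequality gives $R_1\le B_1$. Likewise $R_2\le B_1$.

***Proof of Theorem 1:***

The following lemma is used for both constructions of this paper.

*Lemma 1:* (a) For any random variable $T$ jointly distributed with the variables in (1),

$$J\le H(T|U,S)+I(V;Y|U,T)-I(V;S|U,T). \tag{6}$$

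(b) If $K_1$ and $K_2$ are independent, then $H(K_1\wedge K_2)\le2$.

*Proof of Lemma 1:* For (a), subtract the second of the following relations from the first, and use $I(V;T|U,S)\le H(T|U,S)$:

$$\begin{aligned}
I(V;Y|U)&\le I(V;T|U)+I(V;Y|U,T),\\
I(V;S|U)&=I(V;T|U)+I(V;S|U,T)-I(V;T|U,S).
\end{aligned}$$

For (b), let $p$ be the law of $K_1\wedge K_2$. Except at the default symbol, $p(c)=P_{K_1}(c)P_{K_2}(c)$. The Cauchy–Schwarz inequality gives $\sum_c\sqrt{p(c)}\le2$. Jensen's inequality then gives $H(p)\le2\log\sum_c\sqrt{p(c)}\le2$. ■

*Part I)* The idea is easiest to see for $\ell=1$. Each channel use creates a $k\times k$ array from the inputs and a key, and the state supplies half of the key. If two uses have the same key and data, their arrays add up to the message in every entry. The receiver sees a random row of the first array and a random column of the second, and decodes where they cross. To make the keys equal, the encoders feed the second state into the first use and the first state into the second.

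*Step 1: The channel.* Let $\mathcal A=\{0,1\}^k\times\{0,1\}^k$ with addition modulo 2, and set

$$b=\ell+1,\quad N=4^k,\quad M=N^{k^b},\quad Q=M^{\ell+2},\quad D=2\ell b\log Q,\quad \eta=\frac1{2N^\ell}.$$

Since $\log M=2k^{\ell+2}\ge2^{\ell+3}$, we have $M\ge2^{\ell+1}\ell^2b\ge4b$.

The state is uniform on a set $\mathcal S$ of size $Q$. A *pad* is a tuple $\varphi=(\varphi[1],\dots,\varphi[k])$ of *slices*, where a slice is an array indexed by $[k]^\ell$ with entries in $\mathcal A$. The set $\mathcal P$ of pads has size $M$. A *label* is a pair $\lambda=(i,\kappa)\in[b]\times\mathcal S^b$, and $\kappa$ is its *key*.

A *table* $F$ assigns a pad $F(\lambda,a)$ to each label $\lambda$ and each $a\in\mathcal A$, subject to

$$\bigoplus_{i=1}^bF\big((i,\kappa),a\big)[z_i][z_{-i}]=a\qquad\text{for all }\kappa,\ a\text{ and }z\in[k]^b. \tag{7}$$

The table will be chosen in Step 3.

In one channel use, encoder $j$ sends a data symbol $A_j\in\{0,1\}^k$ and a label $K_j$. The channel forms $K=K_1\wedge K_2=(i,\kappa)$ and overwrites $\kappa_i$ with the current state, which gives a label $\Lambda$. It then computes $\Phi=F(\Lambda,(A_1,A_2))$ and outputs

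$$Y=(Z,\Phi[Z]),$$

where $Z$ is independent noise, uniform on $[k]$.

*Step 2: The code.* At time $i\in[b]$, each encoder sends its $k$-bit message as its data symbol, together with the label $(i,(S_1,\dots,S_b))$. Overwriting leaves this label unchanged. The receiver knows every term of (7) for $z=(Z_1,\dots,Z_b)$, so it recovers both messages.

*Step 3: The table.* Call $\mathcal H\subseteq\mathcal P^d$ *thin* if, whenever all coordinates but one are fixed, at most $\eta M$ values of the remaining coordinate give a point of $\mathcal H$. Call a tuple $(\lambda_1,\dots,\lambda_d)$ of distinct labels *crowded* for $\mathcal H$ if more than $D^d$ tuples $(a_1,\dots,a_d)$ satisfy

$$\big(F(\lambda_1,a_1),\dots,F(\lambda_d,a_d)\big)\in\mathcal H.$$

*Lemma 2:* There is a table with the following property. For every $d\in[\ell]$ and every thin $\mathcal H\subseteq\mathcal P^d$, there is a set $\mathcal B(\mathcal H)\subseteq\mathcal S$ of size at most $\ell bM^\ell$ such that every crowded tuple contains a label whose key lies in $\mathcal B(\mathcal H)^b$.

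*Proof of Lemma 2:* Independently for each $(\kappa,a)$, choose the $b$ pads in (7) uniformly subject to (7). Any $\ell$ of them are independent and uniform. Thus the $dN$ pads belonging to any $d\le\ell$ distinct labels are independent and uniform.

Fix $\mathcal H$ and a tuple of distinct labels. If the tuple is crowded, then for some $r$ more than $D$ values of $a_r$ occur among the solutions. Condition on the pads of the other $d-1$ labels. By thinness, at most $N^{d-1}\eta M\le M/(2N)$ pads can complete a point of $\mathcal H$. The probability that at least $D$ of the $N$ pads of $\lambda_r$ do so is at most $N^D(2N)^{-D}=2^{-D}$. Hence the expected number of crowded tuples is at most

$$\ell\,(bQ^b)^\ell\,2^{-D}=\ell\,b^\ell Q^{-\ell b}\le\tfrac14.$$

Tuples that share no key are crowded independently. So the probability that there are $M^\ell$ crowded tuples, no two sharing a key, is at most $4^{-M^\ell}$. There are fewer than $4^{M^\ell}$ pairs $(d,\mathcal H)$, so some table avoids all these events.

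For this table and a given $\mathcal H$, take a maximal family of crowded tuples no two of which share a key. It has fewer than $M^\ell$ members. Let $\mathcal B(\mathcal H)$ consist of all coordinates of their keys. By maximality, every crowded tuple shares a key with the family. ■

*Step 4: Revealing the likely pads.* Fix a feasible $\ell$-letter distribution. From now on $K,\Lambda,\Phi,Z$ are vectors of length $\ell$. The two inputs are independent given $(U,S)$, so Lemma 1(b) gives

$$H(K|U,S)\le2\ell,\qquad H(\Phi|U,S)\le\ell(2k+2). \tag{8}$$

Let $\nu_u$ denote the law of $\Phi$ given $U=u$, as well as its marginals. The empty subvector has probability 1. Let $\mathcal O\subseteq[\ell]$ maximize

$$\nu_U(\Phi_{\mathcal O})\,(\eta M)^{|\mathcal O|}, \tag{9}$$

with ties broken by a fixed rule. Put $\mathcal L=[\ell]\setminus\mathcal O$ and $T=(\mathcal O,\Phi_{\mathcal O})$. We bound the terms of (6) for this $T$.

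For a nonempty set $O$, let $\mathcal H_{u,O}$ be the set of values $\varphi_O$ for which $T=(O,\varphi_O)$ has positive probability given $U=u$. Comparing $O$ with $O\setminus\{r\}$ in (9) gives

$$\nu_u(\varphi_r\,|\,\varphi_{O\setminus\{r\}})\ge\frac1{\eta M}\qquad\text{for all }r\in O,\ \varphi_O\in\mathcal H_{u,O}.$$

Therefore $\mathcal H_{u,O}$ is thin. Let $\mathcal B_u=\bigcup_O\mathcal B(\mathcal H_{u,O})$.

Call $(u,s)$ *bad* if two coordinates of $s$ coincide or some coordinate lies in $\mathcal B_u$. Under $P_U\times P_S$, this event has probability at most

$$\frac{\ell^2+2^\ell\ell^2bM^\ell}{Q}\le\frac1M.$$

Data processing for relative entropy therefore gives $I(U;S)\ge\Pr(\text{bad})\log M-1$. On the other hand, $Z$ is independent of $(U,V)$, so (4) gives $I(U;S)\le(\ell/k)\log M$. It follows that $\Pr(\text{bad})\le b/k$.

Suppose $(U,S)$ is not bad. The label $\Lambda_r$ determines $S_r$, so the labels are distinct. The key of $\Lambda_r$ has the coordinate $S_r\notin\mathcal B_U$. By Lemma 2, $\Phi_{\mathcal O}$ then takes at most $D^\ell$ values given $(U,S,K,\mathcal O)$. In the bad case it takes at most $N^\ell$ values. Using (8) and $H(\mathcal O)\le\ell$, we get

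$$H(T|U,S)\le2\ell+\ell+\ell\log D+\frac bk\cdot2k\ell=\ell(\log D+2\ell+5). \tag{10}$$

*Step 5: The remaining pads.* The weights $2^{-\ell}\nu_u(\varphi_O)$ form a probability distribution on pairs $(O,\varphi_O)$. Hence $H(T|U)\le\ell-\mathbb E\log\nu_U(\Phi_{\mathcal O})$. Comparing $\mathcal O$ with $[\ell]$ in (9) gives $\nu_U(\Phi_{\mathcal O})/\nu_U(\Phi)\ge(\eta M)^{|\mathcal L|}$. Since $T$ is a function of $(U,\Phi)$,

$$H(\Phi|U,T)=H(\Phi|U)-H(T|U)\ge\mathbb E|\mathcal L|\log M-\ell(2k\ell+2). \tag{11}$$

For any $z\in[k]^\ell$, the $k$ shifts $z+(j,\dots,j)$ modulo $k$ together select every slice of every pad. Subadditivity of entropy thus gives

$$H\big((\Phi_r[Z_r])_{r\in\mathcal L}\,\big|\,U,T,V,Z\big)\ge\tfrac1kH(\Phi|U,T,V).$$

The outputs in $\mathcal O$ are determined by $(T,Z)$, and a slice has $(\log M)/k$ bits. Consequently,

$$\begin{aligned}
I(V;Y|U,T)&\le\tfrac1k\big[\mathbb E|\mathcal L|\log M-H(\Phi|U,T,V)\big]\\
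&\le\tfrac1k\big[\ell(2k\ell+2)+I(V;\Phi|U,T)\big]\\
&\le\tfrac1k\big[\ell(2k\ell+2)+I(V;S|U,T)+H(\Phi|U,S)\big]\\
&\le\ell(2\ell+4)+I(V;S|U,T).
\end{aligned}\tag{12}$$

The second line uses (11), and the last uses (8).

Substituting (10) and (12) into (6) gives $J/\ell\le\log D+4\ell+9$. Finally, $D=4\ell(\ell+1)(\ell+2)k^{\ell+2}$, so $\log D\le(\ell+2)\log k+3\ell+2$. Every feasible distribution therefore satisfies

$$J/\ell\le(\ell+2)\log k+7\ell+11, \tag{13}$$

which proves (5).

*Part II)* Take the channel of Part I with $\ell=1$. Add a state "off", of probability $1-p$, in which the output is a new symbol "off". The indicator of this state is a function of $S$ and also a function of $Y$. By the chain rule, $J=pJ'$ and $J_0=pJ_0'$, where the primed quantities are computed given that the channel is on. That conditional distribution has the form (1) for the original channel. So (13) gives $B_1\le p(3\log k+18)$.

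Running the code of Step 2 on the uses in which the channel is on achieves any rate below $pk/2$ for each user. Take $p=k^{-1/2}$ and let $k$ be large. ■

The preceding construction depends on the channel noise. Without noise the ratio is bounded, and the next theorem gives its exact worst-case value.

***Theorem 2 (Deterministic MACCM):***

**I)** Every deterministic MAC with CSI satisfies $C_\Sigma\le2B_1$.

**II)** For every integer $k\ge2$, there is a deterministic MAC with CSI for which $(0,k-2,k-2)$ is achievable, while for all $\ell\le k$,

$$B_\ell\le k+5\log k+6\ell+23. \tag{14}$$

Hence, for each fixed $\ell$, the smallest constant $c$ such that $C_\Sigma\le cB_\ell$ for all deterministic channels is 2.

***Proof of Theorem 2:***

*Part I)* Define

$$\gamma_1:=\mathbb E\Big[\max_{x_2}\log|g(\mathcal X_1,x_2,S)|\Big],$$

and define $\gamma_2$ symmetrically. By Fano's inequality,

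$$nR_1\le H(Y^n|W_2,S^n)+o(n)\le n\gamma_1+o(n).$$

The same holds for user 2, so $C_\Sigma\le\gamma_1+\gamma_2$.

In (1), let $U$ and $V_2$ be constant, and let $X_2$ be the maximizing input for the state. Let $V_1$ be uniform on $g(\mathcal X_1,X_2,S)$, and choose $X_1$ so that $Y=V_1$. Then $J_0=J=J_1=H(Y|S)=\gamma_1$ and $J_2=0$. By symmetry, $B_1\ge\max\{\gamma_1,\gamma_2\}$.

*Part II)* In this construction, the two inputs jointly select one small part of a large state. The channel can deliver the selected part to the receiver, provided that the encoders repeat their inputs and the state in another channel use.

*Step 1: The channel.* Set $m=k^2$ and, in this proof, $D=3k^3$. Identify $\mathcal A=\{0,1\}^k\times\{0,1\}^k$ with the field $\mathbb F$ of size $4^k$.

Choose a coloring $h:\mathcal A\to[m]$ in which each color occurs at most $D$ times in every product set $\mathcal A_1\times\mathcal A_2$ with $|\mathcal A_1|,|\mathcal A_2|\le m$. Such a coloring exists, because a uniformly random one fails with probability at most

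$$2^{2km}\,m\binom{m^2}{D}m^{-D}\le2^{2km}\,m\Big(\frac e{3k}\Big)^{3km}<1.$$

Let $\mathcal S_0$ be the set of $m$-tuples of polynomials over $\mathbb F$ of degree less than $D$. For $s\in\mathcal S_0$, let $f_{s,a}$ be the polynomial in position $h(a)$ of $s$. The state equals a symbol $\star$ with probability $1/k$ and is otherwise uniform on $\mathcal S_0$.

Encoder $j$ sends $K_j\in\mathcal S_0^k$ and $k$ data symbols $A_j^{(1)},\dots,A_j^{(k)}\in\{0,1\}^k$. Write $K=K_1\wedge K_2$ and $A^{(i)}=(A_1^{(i)},A_2^{(i)})$. Abbreviate $A_j=A_j^{(1)}$ and $A=A^{(1)}$. The output is

$$Y=\begin{cases}f_{S,A}(A),&S\in\mathcal S_0\quad\text{(a data slot)},\\[2pt] \big(f_{K^{(i)},A^{(i)}}\big)_{i\in[k]},&S=\star\quad\text{(a report slot)}.\end{cases}$$

A data slot outputs a field element and a report slot outputs $k$ polynomials, so the receiver can tell them apart.

*Step 2: The code.* Fix a small $\delta>0$. Use the first $n'=\lfloor(1-1/k-\delta)n\rfloor$ data slots, divided into groups of $k$. In the $i$-th report slot, each encoder sends the states of the $i$-th group and its own data symbols for that group. With probability tending to one, there are enough slots of both kinds.

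The data slots then form a memoryless MAC without state, $A\mapsto Y'=(f,f(A))$, where $f$ is a uniform polynomial independent of $A$. For $a\ne a'$, we have $\Pr(f(a)=f(a'))=4^{-k}$. So the expected number of inputs consistent with $Y'$ is less than 2, and $H(A|Y')\le1$.

For independent uniform inputs, it follows that $I(A_1;Y'|A_2)$ and $I(A_2;Y'|A_1)$ are at least $k-1$, and that $I(A;Y')\ge2k-1$. By the MAC coding theorem [19], rates are achievable when $R_1$, $R_2$ and $R_1+R_2$ lie below these three quantities. Each user can thus approach $(1-1/k)(k-1)>k-2$ bits per use of the original channel.

*Step 3: Revealing the likely inputs.* Fix a feasible $\ell$-letter distribution with $\ell\le k$. Let $A_{j,r}$ be the symbol $A_j$ at position $r$. We define a variable $T$ and a set $\mathcal L$ of unopened positions.

If the block contains a report slot, let $T=(\star,Y)$ and $\mathcal L=\emptyset$. Otherwise, start with all positions unopened and repeat the following round:

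1. For $j=1,2$, user $j$ flags each unopened position $r$ at which the actual value of $A_{j,r}$ has probability at least $k^{-3}$, given $(U,S)$ and the earlier rounds.
2. If nothing is flagged, the procedure stops. Otherwise, the first flagged position $r$ is opened, and $A_{1,r}$ and $A_{2,r}$ are announced.

The procedure also stops when all positions are open, so it has at most $\ell$ rounds. Let $T$ consist of the transcript and the outputs at the opened positions. Let $\mathcal L$ be the set of positions left unopened. In all cases, $T$ determines $\mathcal L$ and the outputs outside $\mathcal L$. We need four properties of $T$.

First, in a block without report slots, $V_1$ and $V_2$ are independent given $(U,S,T)$. Indeed, given $(U,S)$, the event that a particular transcript occurs is the intersection of an event about $V_1$ and an event about $V_2$. The appended outputs are functions of $S$ and the transcript.

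Second, given $(U,S)$ and the earlier rounds, a round has at most $4^\ell k^32^k$ outcomes, since a flagged symbol has at most $k^3$ possible values. The expected number of report slots is $\ell/k$. By Lemma 1(b), the output of a report slot has entropy at most $2+k\log m$ given any value of $(U,S)$. Hence

$$\begin{aligned}
H(T|U,S)&\le\ell(2\ell+3\log k+k)+\frac\ell k\cdot2k\ell+\frac\ell k(2+k\log m)\\
&\le\ell(k+5\log k+4\ell+1).
\end{aligned}\tag{15}$$

Third, $H(Y)\le\ell(1+2k+2kD)\le3kD\ell$ and $H(T|Y)\le\ell(2\ell+2k)\le kD\ell$. With (4), this gives

$$I(U,T;S)\le I(U;S)+H(T)\le7kD\ell=21m^2\ell. \tag{16}$$

Fourth, let $A'_{j,r}$ be a conditionally independent copy of $A_{j,r}$ given $(U,S,T)$. Then

$$\Pr(r\in\mathcal L,\ A_{j,r}=A'_{j,r})\le\ell k^{-3}. \tag{17}$$

To see this, condition on $(U,S)$. A complete transcript $\pi$ that leaves $r$ unopened consists of earlier rounds $\pi'$ followed by a round without flags. Every value $a$ consistent with $\pi$ therefore satisfies $\Pr(A_{j,r}=a,\pi)\le k^{-3}\Pr(\pi')$. So

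$$\Pr(\pi)\sum_a\Pr(A_{j,r}=a|\pi)^2\le k^{-3}\Pr(\pi').$$

Distinct transcripts $\pi$ have distinct prefixes $\pi'$. These prefixes have between $0$ and $\ell-1$ rounds, and those with the same number of rounds are disjoint events. Summing over $\pi$ proves (17).

*Step 4: The remaining positions.* Fix a value $\omega$ of $(U,T)$ for which $\mathcal L\ne\emptyset$. Given $S$ and $\omega$, draw $m$ copies $V_1^\alpha$ of $V_1$ and $m$ copies $V_2^\beta$ of $V_2$, all independently. Let $\mathbf V$ denote all the copies, and $\mathbf A$ their data symbols at the positions in $\mathcal L$. Let $Y^{\alpha\beta}$ be the outputs on $\mathcal L$ produced by the pair $(V_1^\alpha,V_2^\beta)$.

By the first property, each $(S,V_1^\alpha,V_2^\beta,Y^{\alpha\beta})$ is distributed as $(S,V_1,V_2,Y_{\mathcal L})$ given $\omega$. The $m$ pairs $(V_1^\alpha,V_2^\alpha)$ are independent given $S$, so

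$$H(S|\mathbf V,\omega)\ge H(S|\omega)-mI(V;S|\omega). \tag{18}$$

At position $r\in\mathcal L$, the copied data symbols form a product set with sides of size at most $m$. Let $n_r$ be its number of points. By the choice of $h$, each polynomial in $S_r$ is evaluated at no more than $D$ distinct points of this set. These evaluations are linearly independent. So, given $\mathbf A$, the outputs $Y^{\alpha\beta}$ confine $S$ to an affine subspace of $\mathcal S_0^\ell$ of codimension $\sum_{r\in\mathcal L}n_r$.

Describing first $\mathbf A$, then the outputs, and then $S$, we obtain

$$H(S|\mathbf V,\omega)\le2mk\ell+m^2H(Y_{\mathcal L}|V,\omega)+\ell\log|\mathcal S_0|-2k\sum_{r\in\mathcal L}\mathbb E[n_r|\omega]. \tag{19}$$

Also, $I(V;Y|\omega)\le2k|\mathcal L|-H(Y_{\mathcal L}|V,\omega)$. Together with (18) and (19), this gives

$$\begin{aligned}
m^2I(V;Y|\omega)\le{}&\big[\ell\log|\mathcal S_0|-H(S|\omega)\big]+mI(V;S|\omega)\\
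&+2mk\ell+2k\sum_{r\in\mathcal L}\mathbb E[m^2-n_r|\omega].
\end{aligned}\tag{20}$$

We now average over $\omega$, noting that $I(V;Y|\omega)=0$ when $\mathcal L=\emptyset$. Since $P_S(s)\le|\mathcal S_0|^{-\ell}$ on $\mathcal S_0^\ell$, the bracket in (20) is at most the relative entropy of $P_{S|\omega}$ from $P_S$. Its contribution is therefore at most $I(U,T;S)$, which is bounded in (16).

Next, $m^2-n_r$ is at most $m$ times the number of pairs of copies of the same user that agree at position $r$. There are fewer than $m^2$ pairs to consider. By (17), the last sum in (20) has mean at most $\ell^2m^3k^{-3}$. Dividing by $m^2$ yields

$$I(V;Y|U,T)\le21\ell+\frac1mI(V;S|U,T)+\ell+2\ell^2.$$

Substituting this and (15) into (6), every feasible distribution satisfies

$$J/\ell\le k+5\log k+6\ell+23. \tag{21}$$

This proves (14). Letting $k\to\infty$ with $\ell$ fixed shows that the constant 2 cannot be reduced. ■

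### *III-B) The two-user MACCE with CSI:*

We now show that conferencing links of fixed capacities leave both worst-case ratios unchanged.

***Theorem 3 (MACCE):*** Fix an integer $\ell\ge1$ and finite capacities $C_{12},C_{21}\ge0$.

**I)** No constant $c$ satisfies $C_\Sigma^{CE}\le cB_\ell^{CE}$ for all MACs with CSI.

**II)** Every deterministic MAC with CSI satisfies $C_\Sigma^{CE}\le2B_\ell^{CE}$, and the constant 2 cannot be reduced.

***Proof of Theorem 3:***

Write $\Gamma=C_{12}+C_{21}$.

*Part I)* On the channel of Part I of Theorem 1, the code uses no conference, so $C_\Sigma^{CE}\ge2k/(\ell+1)$. By (3) and (13),

$$B_\ell^{CE}\le(\ell+2)\log k+7\ell+11+\Gamma.$$

Now let $k\to\infty$.

*Part II)* On the channel of Part II of Theorem 2, we have $C_\Sigma^{CE}\ge2k-4$. For $k\ge\ell$, (3) and (21) give $B_\ell^{CE}\le k+5\log k+6\ell+23+\Gamma$. So no constant below 2 is possible.

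For the upper bound, let $\gamma_0:=\mathbb E\log|g(\mathcal X_1,\mathcal X_2,S)|$. We may assume that $\gamma_1\ge\gamma_2$, and we always have $\gamma_0\ge\gamma_1$. The codeword $X_2^n$ is determined by $W_2$, $S^n$ and the conference symbols of encoder 1. Fano's inequality therefore gives $R_1\le\gamma_1+C_{12}$, and similarly $R_2\le\gamma_2+C_{21}$. It also gives $n(R_1+R_2)\le H(Y^n|S^n)+o(n)$. Hence

$$C_\Sigma^{CE}\le\min\{\gamma_0,\ 2\gamma_1+\Gamma\}. \tag{22}$$

If $\gamma_0=0$, there is nothing to prove. Otherwise, put $x=\min\{1,\Gamma/\gamma_0\}$. We time-share between two single-letter distributions, including the time-sharing variable in $U$:

- With probability $x$, $U$ names a uniform element of $g(\mathcal X_1,\mathcal X_2,S)$, the inputs produce that output, and $V$ is constant.
- With probability $1-x$, we use the distribution from Part I of Theorem 2.

This gives $J=J_1=(1-x)\gamma_1$, $J_2=0$ and $J_0\ge\rho$, where $\rho:=x\gamma_0+(1-x)\gamma_1$. Since $x\gamma_0\le\Gamma$, region (3) contains a pair with sum $\rho$. So $B_\ell^{CE}\ge B_1^{CE}\ge\rho$.

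If $x=1$ or $\gamma_0\le2\gamma_1$, then $2\rho\ge\gamma_0$. In the remaining case,

$$2\rho=2\gamma_1+2x(\gamma_0-\gamma_1)\ge2\gamma_1+x\gamma_0=2\gamma_1+\Gamma.$$

In both cases, (22) gives $C_\Sigma^{CE}\le2\rho\le2B_\ell^{CE}$. ■

## IV. CONCLUSION

This paper compared superposition and binning with the sum capacity of the discrete two-user MAC whose encoders share non-causal CSI, both with a common message and with conferencing. Although the regions of [4] are optimal for Gaussian channels with additive interference, their private sum rate can fall short of capacity by an unbounded factor. For deterministic channels, the worst-case factor is exactly two. Both statements hold for every fixed finite-letter extension. In both constructions, the gain comes from feeding the state of one channel use, uncoded, into another. Whether large gains occur for channels with small alphabets is left open.
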